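# Soft Clustered Federated Learning from One Model per Client: Exact Limits of One-Round Aggregation with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In **FedSoft**, each client solves one problem that mixes $S$ cluster sub-problems, and the server averages the returned models into $S$ centers. We determine how well any server rule can solve the sub-problems from one such round. Suppose that $N=\lfloor S^\alpha\rfloor$ clients, with $\alpha$ not an integer, have known, uniformly random mixtures and report exact solutions. Fix the condition number $\kappa>1$, leave the dimension unrestricted, and let $S\to\infty$. For least squares, the minimax excess risk, in units of that of a single global model, converges to
$$\operatorname{sech}^2\!\Big(\lfloor\alpha\rfloor\ln\frac{\kappa+1}{\kappa-1}\Big).$$
For general smooth and strongly convex risks, the same formula holds with $\lfloor\alpha\rfloor$ capped at one, and a stretched version of the FedSoft average attains it when $\alpha>1$. We also find the exact limits when the reports carry Gaussian noise.

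## 1 Introduction

Federated learning (FL) trains models on data that stays with many clients. When the clients' distributions differ, one global model can serve them poorly, and *clustered FL* trains one model for each of $S$ source distributions. In *soft* clustered FL, each client holds a mixture of the sources. The direct approach then has every client train every cluster model (Marfoq et al. 2021), which multiplies its workload by $S$.

**FedSoft** (Ruan and Joe-Wong 2022) avoids this cost. A client minimizes one proximal objective, which is a weighted sum of $S$ sub-problems, and returns one model. The server uses that model for all clusters. Theorem 2 of that paper justifies this step by showing that the client's model approximately solves each of its sub-problems. The theorem rests on a similarity assumption, which bounds the disagreement between sub-problems by the cluster gradients at the current centers. Once the centers reach the true cluster models, this assumption fails for every client that mixes two clusters with different optima.

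Two questions follow. First, *is the information about the clusters present in the returned models at all?* If all clusters are least-squares problems with a common Hessian, each returned model is linear in the client's mixture, and $S$ clients determine every solution. With different Hessians the dependence is nonlinear, and the server must extrapolate from mixed clients to pure clusters. Second, *if the information is present, which rule extracts it?*

Our *contributions* answer both questions for the random partition used in the FedSoft experiments, with a fixed condition number $\kappa$, unrestricted dimension, and $S\to\infty$.

- For least squares, the optimal one-round error is a staircase in $\log_S N$. Each factor of $S$ in the number of clients is worth exactly one Chebyshev iteration at condition number $\kappa^2$. For large $\kappa$, halving the worst-case excess risk of the global model takes $S^{\Theta(\kappa)}$ clients.
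- For the smooth and strongly convex class analyzed by FedSoft, the staircase ends after one step, at $\big((\kappa^2-1)/(\kappa^2+1)\big)^2$.
- Explicit linear rules attain these limits. The lower bounds hold for all rules, including nonlinear and randomized ones.

The exact constants concern one round. We also prove error floors for any number of rounds, for servers that use convex averages or keep their centers close to the truth.

## 2 Related Works

Earlier work falls into three types, according to how it connects mixtures with their components.

The first type separates a client's data. **FedEM** (Marfoq et al. 2021) reweights the samples for each cluster. **FedSPD** (Lin, Yağan, and Joe-Wong 2024) trains on the samples assigned to one cluster, and its authors point out that the FedSoft centers are biased. Our bounds do not apply to these methods. They measure how much of the bias remains if only the server is redesigned.

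The second type builds cluster models from locally trained models. Armacki et al. (2024) do so in one round under hard clustering. Salehi et al. (2026) treat task mixtures, with guarantees that use anchor models lying near the individual experts. A random partition with polynomially many clients has no nearly pure client.

The third type approximates the map from a mixture to its minimizer. Deng, Kuzborskij, and Mahdavi (2023) learn it from $N$ random mixtures at the rate $N^{-2/(2+S)}$. Their error is averaged over the sampling distribution, so it does not control the pure clusters. Bachmayr and Cohen (2017) study polynomial and low-rank approximations of such maps for parametric linear equations. We know of no earlier minimax bound for recovering the components' minimizers from those of random mixtures.

Our proofs borrow several ideas. Chebyshev extremal instances and hiding by rotation are classical for linear systems (Nemirovsky 1992; see also Dereziński, Epperly, and Meyer 2026). Staircases at polynomial sample sizes occur in kernel regression (Ghorbani et al. 2021). There they limit a particular family of estimators, whereas here they limit every estimator. One of our hard instances uses the creation operators of a truncated Fock space. Our least-squares rule uses iterated Monte Carlo fitting of residuals (Wasilkowski and Woźniakowski 2007) to build a control variate.

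## 3 Formulation and Algorithm

**One round of proximal updating.** Cluster $s$ has risk $F_s$, which is $\mu_F$-strongly convex and $L_F$-smooth, with minimizer $c_s^*$. Client $k$ has mixture $u_k=(u_{k1},\dots,u_{kS})$, and $U$ is the matrix of all mixtures. We give $U$ to the server and the clients, so weight estimation causes no error. For current centers $c_s$ and a parameter $\lambda\ge0$, the sub-problems are
$$h_s(w)=F_s(w)+\frac\lambda2\|w-c_s\|^2 .$$
The FedSoft local update of a client with mixture $u$ is
$$w(u)=\operatorname*{argmin}_w\sum_s u_s h_s(w).$$
The ideal next center for cluster $s$ is the minimizer of $h_s$. When $\lambda=0$, this is $c_s^*$ itself, and $w(u)$ is the client's optimal personalized model.

The sub-problems have condition number $\kappa=(L_F+\lambda)/(\mu_F+\lambda)$. Write $\mathcal E_s(w)=h_s(w)-\min h_s$ for the excess risk, and $\bar w=w(1/S,\dots,1/S)$ for the *global model*.

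**Aggregation rules.** Client $k$ reports $y_k=w(u_k)+\xi_k\in\mathbb R^d$, where $\xi_k$ is noise. A *rule* is any measurable, possibly randomized map from $(U,y_1,\dots,y_N)$ to new centers $\hat c_1,\dots,\hat c_S$. For a class $\mathcal C$ of instances $(h_1,\dots,h_S)$, define
$$R_S(\mathcal C)=\inf_{\text{rules}}\ \sup_{\mathcal C}\ \mathbb E\Big[\frac1S\sum_s\mathcal E_s(\hat c_s)\Big].$$
The supremum includes all dimensions $d$. The instance is fixed before the mixtures are drawn.

**Stretched averaging.** Let $\bar y$ be the mean report and $\eta=2/(\kappa+\kappa^{-1})$. Our first rule is
$$\hat c_s=\bar y+\frac{\eta S^2}{N}\sum_k u_{ks}(y_k-\bar y).\tag{1}$$
With equal sample sizes and full participation, FedSoft outputs $\sum_k u_{ks}y_k/\sum_k u_{ks}$. Since $\sum_k u_{ks}\approx N/S$, rule (1) moves from $\bar y$ in the same direction as FedSoft, but about $\eta S$ times as far.

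**Chebyshev aggregation.** Let $q_j(m)=\sum_i q_{ji}m^i$ be the Chebyshev polynomial of degree $j$ for the interval $[1/\kappa,\kappa]$, scaled so that $q_j(0)=1$. Its largest absolute value on that interval is
$$\rho_j=\operatorname{sech}\Big(j\ln\frac{\kappa+1}{\kappa-1}\Big).$$

Let $g\in\mathbb R^S$ have independent $\mathrm{Exp}(1)$ coordinates. Put $K(g,g')=\sum_a\pi_a(g)\pi_a(g')$, where $\{\pi_a\}$ is an orthonormal basis of the polynomials of degree at most $j$ under this law. Let $\psi$ be the univariate polynomial of degree at most $j$ with
$$\mathbb E\big[\psi(g_1)(-g_1/S)^i\big]=q_{ji},\qquad i=0,\dots,j.\tag{2}$$
The moment matrix of $g_1$ is invertible, so $\psi$ exists and has coefficients $O(S^j)$.

> **Algorithm 1: Chebyshev aggregation**
>
> **Input:** degree $j$, number of fitting stages $b$.
>
> 1. Draw independent $\Gamma_k\sim\mathrm{Gamma}(S,1)$ and set $g_k=\Gamma_k u_k$.
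> 2. Let $P_0$ be the constant polynomial $y_1$. Form $b+1$ disjoint batches of $n=\lfloor (N-1)/(b+1)\rfloor$ other clients.
> 3. For $i=1,\dots,b$, set $P_i=P_{i-1}+\frac1n\sum_{k\in\text{batch }i}K(\cdot,g_k)\,\big(y_k-P_{i-1}(g_k)\big)$.
> 4. Output $\hat c_s=\mathbb E_g[\psi(g_s)P_b(g)]+\frac1n\sum_{k\in\text{batch }b+1}\psi(g_{ks})\,\big(y_k-P_b(g_k)\big)$.

Both rules are linear in the reports, and neither changes the clients' work.

## 4 Error Analysis

We work under three assumptions.

**Assumption 1.** *(Strong convexity, smoothness and scale)* Each $h_s$ is $1$-strongly convex and $\kappa$-smooth for a fixed $\kappa>1$, and $\mathcal E_s(\bar w)\le1$.

**Assumption 2.** *(Random partition)* There are $N=\lfloor S^\alpha\rfloor$ clients for a fixed $\alpha>0$. Their mixtures are independent and uniform on the simplex.

**Assumption 3.** *(Noise in the reports)* The $\xi_k\sim\mathcal N(0,\sigma^2I/d)$ are independent of each other and of $U$. Here $\sigma=S^{-\beta}$ for a fixed $\beta\in[0,\infty]$, and $\beta=\infty$ means exact reports. The number
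$$\gamma=\min\{\alpha,\ \alpha/2+\beta\}$$
is not an integer.

The two constants $1$ in Assumption 1 are a choice of units. In these units, an error of $1$ means that clustering has gained nothing over the global model. Let $\mathcal S$ be the class of instances satisfying Assumption 1, and let $\mathcal Q\subset\mathcal S$ be the quadratic ones. The class $\mathcal Q$ describes linear regression in which each cluster has its own feature covariance.

We first reduce arbitrary rules to linear combinations of the reports.

**Lemma 1.** *Fix an instance and any distribution of $U$, and let $V=\operatorname{span}\{y_1,\dots,y_N\}$. For every rule, the expected error on a uniformly random rotation of the instance is at least $\mathbb E\big[\frac1S\sum_s\min_{v\in V}\mathcal E_s(v)\big]$.*

**Theorem 1.** *(Staircase for least squares) Suppose Assumptions 1 to 3 hold, and let $j=\lfloor\gamma\rfloor$. Then*
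$$\lim_{S\to\infty}R_S(\mathcal Q)=\rho_j^2 .$$
*The limit is attained by $\bar y$ if $j=0$, and by Algorithm 1 with $b=\lceil (j+1)/(\alpha-j)\rceil$ if $j\ge1$.*

To see where the steps come from, expand a report in the small weight $u_{ks}\approx1/S$. The term of order $p$ has size $S^{-p}$ and carries the $p$-th Krylov vector for cluster $s$. The Hessians of the other clusters act as a preconditioner, and in the worst case they square the condition number.

The other clusters also contribute about $S^p$ terms of order $p$. In our hard instance these terms are orthogonal, and far fewer than $S^p$ clients cannot cancel them. Thus the staircase is present even with exact reports.

**Theorem 2.** *(One step for general risks) Suppose Assumptions 1 to 3 hold. Then*
$$\lim_{S\to\infty}R_S(\mathcal S)=\begin{cases}1,&\gamma<1,\\[2pt] \rho_1^2=\Big(\dfrac{\kappa^2-1}{\kappa^2+1}\Big)^2,&\gamma>1.\end{cases}$$
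*The two values are attained by $\bar y$ and by rule (1), respectively.*

*Moreover, for each $\epsilon>0$ there is $r=r(\kappa,\epsilon)>0$ with the following property. For all $S$ and $N$, and every fixed $U$ with entries at most $r$, the minimax error over $\mathcal S$ is at least $\rho_1^2-\epsilon$, even with exact reports.*

The hard instance in the last claim does not depend on $U$. Under the random partition, some entry exceeds $r$ with probability at most $NSe^{-r(S-1)}$. That lower bound therefore persists, up to $o(1)$, for as many as $e^{rS/2}$ clients.

We now turn to repeated rounds. The one-round bounds show that a server cannot recognize the true cluster models from the reports they generate.

**Corollary 1.** *(False fixed points) Suppose Assumptions 2 and 3 hold with exact reports, and $\mu_F+\lambda=1<L_F+\lambda=\kappa$. Fix $\epsilon>0$. Take $(\mathcal C,j)$ to be $(\mathcal Q,\lfloor\alpha\rfloor)$ or $(\mathcal S,\min\{\lfloor\alpha\rfloor,1\})$. With probability $1-o(1)$ over $U$, there are centers $c$ and two families of cluster risks $F,F'$ such that:*

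- *at $c$, both families have sub-problems in $\mathcal C$ and produce the same reports;*
- *each $c_s$ minimizes $F_s$, while $\frac1S\sum_s\big(F_s'(c_s)-\min F_s'\big)\ge2\rho_j^2-\epsilon$.*

Here $F'$ depends on $U$. Consider a deterministic server that uses only $U$, the current centers and the current reports. If it always stays at the true cluster models, then it also stays at these wrong ones.

The last result needs neither random mixtures nor a limit in $S$. Let $u_{\max}$ be the largest entry of $U$. Let $\delta$ and $\Delta$ be the smallest and largest distances between cluster models.

**Theorem 3.** *(Floors for any number of rounds) Suppose the reports are exact.*

*(a) Let $F_s(w)=\frac12\|w-\sqrt2e_s\|^2$ on $\mathbb R^S$, where the minimizer of $\sum_sF_s$ has risk $1-1/S$ on each cluster. Suppose each new center is a convex combination of the current reports. For any initial centers, any fixed $\lambda$, and any estimated weights in $[0,1]$ in the proximal terms,*
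$$\liminf_{t\to\infty}F_s(c_s^t)\ge(1-u_{\max})^2 .$$

*(b) Let $\mu_F<L_F$, let $u_{\max}\le1/10$, and let the weights be exact. There are two families of $\mu_F$-strongly convex, $L_F$-smooth risks with $\delta=\Delta$ for which the following holds. Take any server, with arbitrary memory and the same initial centers on both families, that keeps $\|c_s^t-c_s^*\|\le\delta/2$ for all $s$ and $t$. Then for all $s$ and $t$, one of the families has $\mathbb E\|c_s^t-c_s^*\|^2\ge c_0\Delta^2$, where $c_0>0$ depends only on $\mu_F$ and $L_F$.*

The radius in (b) is larger than the one required by Assumption 4 of Ruan and Joe-Wong (2022). Their error floor is proportional to the error in weight estimation. Part (b) shows that, without their similarity assumption, a floor remains at exact weights for every server that stays in this region.

## 5 Numerical Values

Table 1 evaluates the limits for exact reports. The entries come from the formulas, not from experiments. For general risks, the column $1<\alpha<2$ applies to all $\alpha>1$.

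**Table 1:** Limiting minimax error for least squares.

| $\kappa$ | $\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | Smallest $j$ with $\rho_j^2\le1/2$ |
|---|---|---|---|---|---|
| 2 | 1 | 0.3600 | 0.0482 | 0.0055 | 1 |
| 10 | 1 | 0.9608 | 0.8548 | 0.7100 | 5 |
| 100 | 1 | 0.9996 | 0.9984 | 0.9964 | 45 |

## 6 Conclusion

For random mixtures of many clusters, we found the exact limiting worst-case error of one round in which each client returns one model. Stretching the FedSoft average is optimal for smooth and strongly convex risks whenever any gain is possible. For least squares, each further gain costs at least another factor of $S$ in clients. The transitions at integer $\gamma$ remain open, as do sharp bounds for small $S$ and for servers that combine several rounds.

## Appendix A: Proof of Theorems

Constants $C,c>0$ depend only on $\kappa,\alpha,\beta,\epsilon$. All $o(1)$ terms are uniform in the instance, the dimension and the cluster. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ and $p=j+1$. We use four known facts.

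- **(F1)** If $u$ is uniform on the simplex and $\Gamma\sim\mathrm{Gamma}(S,1)$ is independent of it, then $g=\Gamma u$ has independent $\mathrm{Exp}(1)$ coordinates. Also $u_s\sim\mathrm{Beta}(1,S-1)$ is independent of $(u_{s'}/(1-u_s))_{s'\ne s}$.
- **(F2)** A polynomial $X$ of degree at most $p$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{p/2}\|X\|_2$ for $q\ge2$ (O'Donnell 2014, Chapter 9).
- **(F3)** A polynomial $X$ of degree at most $j$ in a log-concave random vector satisfies $\|X\|_4\le C_j\|X\|_2$, with $C_j$ independent of the dimension (Carbery and Wright 2001).
- **(F4)** On a $\mu$-strongly convex, $L$-smooth function, a gradient step of size $2/(L+\mu)$ multiplies the excess value by at most $((L-\mu)/(L+\mu))^2$ (Taylor, Hendrickx, and Glineur 2018).

By Minkowski's inequality, (F2) and (F3) extend to polynomials with values in $\mathbb R^d$. Smoothness gives $\|\nabla h_s\|^2\le2\kappa\mathcal E_s$, so $\sqrt{\mathcal E_s}$ is $\sqrt{\kappa/2}$-Lipschitz. A server can add noise itself, so lower bounds for exact reports also hold for noisy reports.

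### A.1 Proof of Lemma 1

Let $O$ be an independent Haar orthogonal matrix. The noise is rotation invariant, so we may take the reports of the instance $(h_s\circ O^\top)_s$ to be $Oy_k$.

Condition on $U$, the noise and the rule's randomness. Let $J$ be the reflection that is $I$ on $V$ and $-I$ on $V^\perp$. The matrices $O$ and $OJ$ have the same law and give the same reports. Hence $x=O^\top\hat c_s$ has the same law as $Jx$. By convexity,
$$\mathbb E\,\mathcal E_s(x)=\mathbb E\,\frac{\mathcal E_s(x)+\mathcal E_s(Jx)}2\ge\mathbb E\,\mathcal E_s\Big(\frac{x+Jx}2\Big)\ge\min_{V}\mathcal E_s .\qquad\blacksquare$$

### A.2 Proof of Theorem 1: lower bound

Fix $\epsilon\in(0,1)$. We construct an instance in $\mathcal Q$ such that, for each $s$, with probability $1-o(1)$,
$$\min_V\mathcal E_s\ge(1-\epsilon)\rho_j^2-o(1).\tag{3}$$
Lemma 1 and $\epsilon\to0$ then give the bound. The instance is a direct sum of blocks, so excess risks add over blocks.

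**Chebyshev weights.** For $j\ge1$, let $m_0<\dots<m_j$ be the points of $[1/\kappa,\kappa]$ with $q_j(m_i)=(-1)^i\rho_j$. For $j=0$, let $m_0=1$. Let $\ell_i$ be the Lagrange basis at these points, and put $\omega_i=\rho_j|\ell_i(0)|$.

The sign of $\ell_i(0)$ is $(-1)^i$, so $\sum_i\omega_i=q_j(0)=1$. Every polynomial $q$ of degree at most $j$ with $q(0)=1$ satisfies
$$\rho_j=\rho_j\sum_i\ell_i(0)q(m_i)\le\sum_i\omega_i|q(m_i)|\le\Big(\sum_i\omega_iq(m_i)^2\Big)^{1/2}.\tag{4}$$

**Signal blocks.** Let $A=\operatorname{diag}(\sqrt{\kappa m_i})$ and $B=\operatorname{diag}(\sqrt{\kappa/m_i})$. Both have spectrum in $[1,\kappa]$. Choose $z\in\mathbb R^{j+1}$ with $\frac12A_{ii}z_i^2=(1-\epsilon)\omega_i$, and let
$$Q(x)=\tfrac12(x-z)^\top A(x-z).$$
Take $S$ copies of $\mathbb R^{j+1}$. The function $h_s$ equals $Q$ on copy $s$ and $\frac12x^\top Bx$ on every other copy.

Fix $s$ and put $t_k=u_{ks}/(1-u_{ks})$. On copy $s$, coordinate $i$ of $w(u_k)$ is
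$$z_i\,\frac{t_km_i}{1+t_km_i}.$$
The same formula with $t=1/(S-1)$ gives $\bar w$. So the signal blocks contribute at most $1-\epsilon+C/S$ to $\mathcal E_s(\bar w)$.

For $a\in\mathbb R^N$, the geometric series gives
$$1-\sum_ka_k\frac{t_km_i}{1+t_km_i}=q(m_i)+\sum_ka_kr_{ki},\qquad r_{ki}=\frac{(-t_km_i)^p}{1+t_km_i},$$
where $q(m)=1+\sum_ka_k\sum_{l=1}^j(-t_km)^l$. Let $x$ be the part of $\sum_ka_kw(u_k)$ on copy $s$. By (4),
$$\sqrt{Q(x)}\ge\sqrt{1-\epsilon}\,\Big(\rho_j-\max_i\Big|\sum_ka_kr_{ki}\Big|\Big).\tag{5}$$

Put $\bar u=(\alpha+3)(\ln S)/S$. By (F1) and a union bound, $u_{\max}\le\bar u$ with probability $1-o(1)$, and then $|r_{ki}|\le C\bar u^p$.

To prove (3), it suffices to consider $v=\sum_ka_ky_k$ with $\mathcal E_s(v)\le1$. We add blocks that force the last term of (5) to be $o(1)$ for all such $v$. Since $p>\gamma$, one of two cases applies.

**Case 1: $p>\alpha/2+\beta$.** Here $\sigma>0$. Add one block on which every sub-problem is $\frac12\|\cdot\|^2$. For each $S$, choose its dimension so large that, with probability $1-o(1)$, both of the following hold:

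- the parts of the $\xi_k$ in this block have Gram matrix at least $\sigma^2I/2$;
- the squared norms of their remaining parts sum to at most $\sigma^2/S$.

Then $\mathcal E_s(v)\le1$ implies $\|a\|\le2/\sigma$. The noise therefore moves $v$ by at most $2/\sqrt S$ on the signal blocks. Moreover,
$$\Big|\sum_ka_kr_{ki}\Big|\le C\sigma^{-1}\sqrt N\,\bar u^p=o(1).$$
Together with (5), this proves (3).

**Case 2: $p>\alpha$.** We may assume exact reports.

*Masking blocks.* Let $n'=\lfloor S/(4p)\rfloor$. A masking block is $H_0\oplus\dots\oplus H_p$, where $H_l=(\mathbb R^{n'})^{\otimes l}$ and $H_0$ is spanned by a unit vector $\Omega$. For $l\in[p]$ and $i\in[n']$, let $T_{li}$ map $x\in H_{l-1}$ to $x\otimes e_i\in H_l$ and vanish on the other summands.

Assign disjoint pairs of clusters to the indices $(l,i)$. The two clusters of a pair receive the matrices $W=\pm(T_{li}+T_{li}^\top)$, which have norm $1$. Unassigned clusters receive $W=0$. On this block, a cluster with matrix $W$ has the sub-problem
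$$\frac{\kappa+1}4\,x^\top(I-\theta W)x-\zeta\langle\Omega,x\rangle,\qquad\theta=\frac{\kappa-1}{\kappa+1},\quad\zeta^2=\frac{\epsilon}{8\kappa}.$$
Its Hessian has spectrum in $[1,\kappa]$, and the minimizer of any mixture has norm at most $\zeta$.

We add two masking blocks with disjoint sets of assigned clusters. They contribute at most $4\kappa\zeta^2=\epsilon/2$ to $\mathcal E_s(\bar w)$, so the instance lies in $\mathcal Q$ for large $S$. From now on we use a masking block in which our fixed cluster $s$ is unassigned.

Let $x_{kl}\in\mathbb R^{n'}$ have as entry $i$ the difference of client $k$'s weights on the pair $(l,i)$. Put
$$\phi_k=x_{k1}\otimes\dots\otimes x_{kp}.$$
The client's mixture of the matrices $W$ preserves the span of $\Omega,\ x_{k1},\ x_{k1}\otimes x_{k2},\dots,\phi_k$. In the normalized basis it is tridiagonal, with zero diagonal and off-diagonal entries $\|x_{kl}\|$.

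All terms of the Neumann series for the minimizer are nonnegative in this basis. Hence the $H_p$ part of $w(u_k)$ is $\nu_k\phi_k$, where $\nu_k\ge2\zeta\theta^p/(\kappa+1)$ depends only on the norms $\|x_{kl}\|$. By strong convexity, $\mathcal E_s(v)\le1$ implies
$$\Big\|\sum_ka_k\nu_k\phi_k\Big\|\le\sqrt2+\zeta\le2.\tag{6}$$

*Each $\phi_k$ is far from the others.* Two independent $\mathrm{Exp}(1)$ variables differ by at least $1$ with probability $1/e$. By (F1) and Chernoff's bound, with probability $1-o(1)$ we have $\|x_{kl}\|^2\ge c/S$ for all $k$ and $l$.

Let $\Pi_k$ project onto $\operatorname{span}\{\phi_{k'}:k'\neq k\}$. Condition on the other clients, and on client $k$'s weights up to the order within each pair. The signs of the entries of the $x_{kl}$ are then independent and uniform, and the entries of $\phi_k$ are distinct monomials in these signs. If client $k$'s weights are at most $\bar u$, then
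$$\mathbb E\|\Pi_k\phi_k\|^2\le\bar u^{2p}\operatorname{tr}\Pi_k\le N\bar u^{2p}.$$
If also $\|\phi_k\|^2\ge(c/S)^p$, then (F2) and Markov's inequality give
$$\mathbb P\big(\|\Pi_k\phi_k\|^2>\tfrac12\|\phi_k\|^2\big)\le C_q\,\varepsilon_S^{q/2},\qquad\varepsilon_S:=N\bar u^{2p}S^p=O\big(S^{\alpha-p}\ln^{2p}S\big).$$
For a large constant $q$, this is $o(1/N)$. So the event
$$\mathcal G=\big\{u_{\max}\le\bar u,\ \text{ and }\ \|\phi_k-\Pi_k\phi_k\|^2\ge\tfrac12(c/S)^p\text{ for all }k\big\}$$
has probability $1-o(1)$. On $\mathcal G$, the Gram matrix $G$ of the $\phi_k$ is invertible, and
$$(G^{-1})_{kk}=\|\phi_k-\Pi_k\phi_k\|^{-2}\le CS^p.$$

*The remainder is small.* Fix $i$ and let $\tilde r_k=r_{ki}/\nu_k$. On $\mathcal G$, the Cauchy–Schwarz inequality and (6) give
$$\Big|\sum_ka_kr_{ki}\Big|^2\le4\,\tilde r^\top G^{-1}\tilde r .$$

Swap one client's weights within all pairs $(1,\cdot)$. This negates that client's $\phi_k$ and preserves the law of $U$ and the event $\mathcal G$. It also preserves $\tilde r$, because $s$ is unassigned. The off-diagonal terms of the quadratic form thus have mean zero on $\mathcal G$, and
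$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\tilde r^\top G^{-1}\tilde r\big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_k\tilde r_k^2(G^{-1})_{kk}\Big]\le C\varepsilon_S\to0 .$$
Markov's inequality for the $j+1$ values of $i$, together with (5), proves (3). $\blacksquare$

### A.3 Proof of Theorem 1: upper bound

Our rules commute with translations. For Algorithm 1 this uses $\mathbb E\psi(g_1)=1$. So we may assume $\bar w=0$.

Put $v_s=-\nabla h_s(0)$. Then $\sum_sv_s=0$ and $\|v_s\|\le\sqrt{2\kappa}$. Strong convexity gives $\|w(u)\|\le\|\sum_su_sv_s\|$. By (F1),
$$\|\Gamma\|_4\,\Big\|\sum_su_sv_s\Big\|_4=\Big\|\sum_s(g_s-1)v_s\Big\|_4\le C\sqrt S .$$
Since $\|\Gamma\|_4\ge S$, every instance in $\mathcal S$ satisfies
$$\sup_u\|w(u)\|\le\sqrt{2\kappa},\qquad\|w(u)\|_4\le C/\sqrt S.\tag{7}$$
In particular $\mathbb E\|\bar y\|^2\le C/S+\sigma^2/N\to0$. So $\bar y$ has error at most $1+o(1)$ on all of $\mathcal S$, which settles $j=0$.

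Now let $j\ge1$, and let $h_s$ be quadratic with Hessian $A_s$ and minimizer $z_s$. We regard $w$ as a function of $g=\Gamma u$.

**The reports are nearly polynomial.** Let
$$\bar A=\frac1S\sum_sA_s,\qquad D=\frac1S\sum_s(g_s-1)A_s,\qquad v=\frac1S\sum_s(g_s-1)v_s .$$
Then
$$w=(\bar A+D)^{-1}v=P(g)+(\bar A+D)^{-1}(-D\bar A^{-1})^jv,$$
where $P(g)=\sum_{l<j}\bar A^{-1}(-D\bar A^{-1})^lv$ has degree at most $j$.

Expand $\mathbb E\|(D\bar A^{-1})^jv\|^8$ over tuples of $8p$ cluster indices. Each term is at most $CS^{-8p}$ in absolute value. It vanishes unless every index in the tuple occurs at least twice, which leaves at most $CS^{4p}$ tuples. Also $\|(\bar A+D)^{-1}\|\le S/\Gamma$, whose eighth moment is bounded for $S>8$. Hölder's inequality gives
$$\|w-P\|_4\le CS^{-p/2}.\tag{8}$$

**The fitting stages.** Let $\tau^2=\sigma^2+S^{-p}$ and $d_i=\mathbb E\|P_i-P\|_2^2$, where the inner norm is over a fresh $g$. By (7) and (8), $d_0\le C$.

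Given $P_{i-1}$, the mean of $P_i$ is the orthogonal projection of $w$ onto polynomials of degree at most $j$. By (8), this projection is within $CS^{-p/2}$ of $P$. By (F3), $\|K(g,g)\|_2\le\sum_a\|\pi_a\|_4^2\le CS^j$. With $y$ a fresh report, the conditional variance of $P_i$ is therefore at most
$$\frac1n\,\mathbb E\big[K(g,g)\|y-P_{i-1}(g)\|^2\big]\le\frac{CS^j}n\|y-P_{i-1}(g)\|_4^2\le\frac{CS^j}n\big(\tau^2+\|P-P_{i-1}\|_2^2\big).$$
The last step uses (8) and (F3). Hence $d_i\le C\tau^2+CS^{j-\alpha}d_{i-1}$. Since $b(\alpha-j)\ge p$, we get $d_b\le C\tau^2$.

**The variance of the output.** Given $P_b$, the output $\hat c_s$ has mean $\mathbb E[\psi(g_s)w]$, which does not depend on $P_b$. By the same estimates, its variance is at most
$$\frac Cn\|\psi(g_s)\|_4^2\,(\tau^2+d_b)\le C\big(S^{2j-2\beta-\alpha}+S^{j-1-\alpha}\big).$$
This tends to zero because $j<\gamma$.

**The mean of the output.** Condition on all coordinates of $g$ except $g_s$. Let $w'$ minimize $\sum_{s'\ne s}g_{s'}h_{s'}$, and put
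$$\bar g=\frac1S\sum_{s'\ne s}g_{s'},\qquad M=\Big(\frac1S\sum_{s'\ne s}g_{s'}A_{s'}\Big)^{-1}A_s .$$
The optimality condition for $w$ reads
$$w-z_s=(I+g_sM/S)^{-1}(w'-z_s).$$
The matrix $M$ is self-adjoint for the inner product defined by $A_s$, and its spectrum lies in $[1/(\kappa\bar g),\kappa/\bar g]$. For $m>0$, the geometric series and (2) give
$$\mathbb E\,\frac{\psi(g_s)}{1+g_sm/S}=q_j(m)+O(m^p/S).$$
When $|\bar g-1|\le S^{-1/4}$, this is at most $\rho_j+o(1)$ in absolute value on the spectrum of $M$. The complementary event has probability $e^{-\Omega(\sqrt S)}$. Its contribution is $o(1)$, since $w-z_s$ is bounded and $\mathbb E|\psi(g_s)|\le CS^j$.

Finally, $\|w'-w\|\le u_s\|\nabla h_s(w')\|\le Cu_s$, so $\mathbb E\|w'\|\to0$ by (7). Therefore
$$\big\|\mathbb E[\psi(g_s)w]-z_s\big\|_{A_s}\le\rho_j\|z_s\|_{A_s}+o(1).$$
Since $\frac12\|z_s\|_{A_s}^2=\mathcal E_s(0)\le1$, we conclude that $\mathbb E\,\mathcal E_s(\hat c_s)\le\rho_j^2+o(1)$. $\blacksquare$

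### A.4 Proof of Theorem 2

For $\gamma<1$, the lower bound follows from $\mathcal Q\subset\mathcal S$, and the upper bound was proved after (7). It remains to treat $\gamma>1$ and the claim for fixed $U$.

**Lower bound.** Fix $\kappa'\in(1,\kappa)$ and $\epsilon'\in(0,1)$. Build $A,B,z,Q$ as in A.2 with $j=1$, but take the points $m_i$ and weights $\omega_i$ for the interval $[1/\kappa',\kappa']$. The spectra of $A$ and $B$ now lie strictly inside $(1,\kappa)$. Replace $Q$ by
$$\tilde Q(x)=Q(x)+\tfrac12\chi(\ln\|x\|)\,x^\top(B-A)x .$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ below $\ln r_0$, and equals $0$ above $\ln r_1$.

First choose $r_1<\|z\|$ so small that $|\tilde Q-Q|\le\epsilon'$. Direct differentiation gives
$$\nabla^2\tilde Q=(1-\chi)A+\chi B+O\big(\kappa(|\chi'|+|\chi''|)\big).$$
Taking $r_0$ small enough lets us make $\chi'$ and $\chi''$ uniformly as small as we like. Then $\tilde Q$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$ at $z$.

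For $\|x\|\le r_0$ we have
$$\tilde Q(x)=Q(0)-\langle Az,x\rangle+\tfrac12x^\top Bx.$$
Choose $r$ with $r\|B^{-1}Az\|<r_0$. If $u_{ks}\le r$, the exact report on copy $s$ is $u_{ks}B^{-1}Az$. All reports on this copy then lie on the line spanned by $(m_iz_i)_i$, however many clients there are. By (4),
$$\min_V\mathcal E_s\ge(1-\epsilon')\Big(\frac{\kappa'^2-1}{\kappa'^2+1}\Big)^2-\epsilon' .\tag{9}$$

Entries at most $r$ force $S\ge1/r$. After decreasing $r$ if necessary, $\mathcal E_s(\bar w)\le1-\epsilon'+C/S\le1$, so the instance lies in $\mathcal S$.

Take $\kappa'$ close to $\kappa$ and $\epsilon'$ small. Lemma 1 then gives the claim for fixed $U$. Under Assumption 2, $u_{\max}\le r$ with probability $1-o(1)$, so $\liminf R_S(\mathcal S)\ge\rho_1^2$.

**Upper bound: variance.** Assume $\bar w=0$ and put $X_k=Su_{ks}-1$. These variables have mean zero and bounded fourth moments. Rule (1) is
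$$\hat c_s=\bar y+\eta S\Big(\frac1N\sum_kX_ky_k-\bar X\bar y\Big).$$
By (7), $\|y_k\|_4^2\le C(S^{-1}+\sigma^2)$, and the same bound holds for $\bar y$. Also $\|\bar X\|_4^2\le C/N$. Since $\gamma>1$,
$$\mathbb E\big\|\hat c_s-\eta S\,\mathbb E[X_1w(u_1)]\big\|^2\le o(1)+\frac{CS^2}N\big(S^{-1}+\sigma^2\big)\to0.\tag{10}$$

**Upper bound: mean.** For a vector $v$, let
$$\mathcal B(v)=\{Hv:\ H=H^\top,\ I/\kappa\preceq H\preceq I\}.$$
This is the ball with center $\frac{1+1/\kappa}2v$ and radius $\frac{1-1/\kappa}2\|v\|$.

Let $f$ be $1$-strongly convex and $\kappa$-smooth with minimizer $x^*$. Theorem 2.1.12 of Nesterov (2004) gives
$$(1+\kappa)\langle\nabla f(x),x-x^*\rangle\ge\kappa\|x-x^*\|^2+\|\nabla f(x)\|^2 .$$
Completing the square shows that $x-x^*\in\mathcal B(\nabla f(x))$.

By (F1), a client's objective is $f_t=th_s+(1-t)h$, where $t\sim\mathrm{Beta}(1,S-1)$ is independent of the random mixture $h$ of the other clusters. Let $w_t$ be its minimizer, and let $t'$ be an independent copy of $t$. Put $v'=\nabla h_s(w_{t'})-\nabla h(w_{t'})$. Then $\nabla f_t(w_{t'})=(t-t')v'$, so
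$$Y:=\frac{w_{t'}-w_t}{t-t'}\in\mathcal B(v').$$

Also $\nabla h_s(w_{t'})=(1-t')v'$, and $\|v'\|\le C$ by (7). Hence
$$\operatorname{dist}\big(Y,\mathcal B(\nabla h_s(0))\big)\le\|v'-\nabla h_s(0)\|\le Ct'+\kappa\|w_{t'}\|,$$
and the right side has $L^2$ norm $O(S^{-1/2})$.

Let $Z=S^2(t-t')^2/2$. It has mean $(S-1)/(S+1)$ and a bounded second moment, and
$$-S\,\mathbb E[X_1w(u_1)]=-S^2\operatorname{Cov}(t,w_t)=\mathbb E[ZY].$$
The set $\mathcal B(\nabla h_s(0))$ is convex and bounded, so this vector is within $o(1)$ of it. By (10), $\hat c_s$ is within $o(1)$ in $L^2$ of $-\eta H\nabla h_s(0)$, for some deterministic symmetric $H$ with $I/\kappa\preceq H\preceq I$.

The function $x\mapsto h_s(H^{1/2}x)$ is $\kappa^{-1}$-strongly convex and $\kappa$-smooth. By (F4),
$$\mathcal E_s\big(-\eta H\nabla h_s(0)\big)\le\rho_1^2\,\mathcal E_s(0)\le\rho_1^2 .$$
Since $\sqrt{\mathcal E_s}$ is Lipschitz, $\mathbb E\,\mathcal E_s(\hat c_s)\le\rho_1^2+o(1)$. $\blacksquare$

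### A.5 Proof of Corollary 1

Use the instance behind (3) or (9), with its tolerances small enough. By Markov's inequality applied to the fraction of clusters for which the bound fails, with probability $1-o(1)$,
$$\frac1S\sum_s\min_V\mathcal E_s\ge\rho_j^2-\frac\epsilon2 .$$

Let $c_s$ minimize $h_s$. With $J$ the reflection from A.1, put $h_s'=h_s\circ J$. The instances $h$ and $h'$ lie in $\mathcal C$ and have the same reports.

Subtract $\frac\lambda2\|\cdot-c_s\|^2$ from $h_s$ and $h_s'$ to define $F_s$ and $F_s'$. These are $\mu_F$-strongly convex and $L_F$-smooth, and $c_s$ minimizes $F_s$. We have $F_s'\le h_s'$, with equality at $c_s$. Using convexity and $\mathcal E_s(c_s)=0$,
$$F_s'(c_s)-\min F_s'\ge\mathcal E_s(Jc_s)\ge2\,\mathcal E_s\Big(\frac{c_s+Jc_s}2\Big)\ge2\min_V\mathcal E_s .$$
Averaging over $s$ completes the proof. $\blacksquare$

### A.6 Proof of Theorem 3

**(a)** With estimated weights $\hat u_{ks}$, client $k$ reports
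$$\frac{\sqrt2\,u_k+\lambda\sum_s\hat u_{ks}c_s^t}{1+\lambda\sum_s\hat u_{ks}} .$$
Let $M_t$ be the largest coordinate of any center in round $t$. Convex aggregation gives
$$(M_{t+1}-\sqrt2u_{\max})_+\le\frac{\lambda S}{1+\lambda S}\,(M_t-\sqrt2u_{\max})_+ .$$
Hence $\limsup_tM_t\le\sqrt2u_{\max}$. Looking at coordinate $s$ of $c_s^t$ proves the claim.

**(b)** Work in $\mathbb R^{S+1}$ with basis $e_0,\dots,e_S$, and let $a=(\mu_F+L_F)/2$. Let $\varphi(x)=x_0\,\chi(\|x\|^2)$, where $\chi$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1/100,\infty)$. The Hessian of $\varphi$ is bounded independently of $S$. Define
$$F_s^\pm(w)=\frac a2\|w-e_s\|^2\mp a\zeta\,\varphi(w-e_s).$$
For a small $\zeta\in(0,1/100]$ depending only on $\mu_F$ and $L_F$, these functions have the required curvature. Their minimizers are $e_s\pm\zeta e_0$, so $\delta=\Delta=\sqrt2$.

Centers within $\delta/2$ of the truth satisfy $\|c_s^t-e_s\|\le0.72$. Without the terms involving $\varphi$, client $k$ would report
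$$w=\frac{a\,u_k+\lambda\sum_su_{ks}c_s^t}{a+\lambda}.$$
This point is within $0.72$ of $u_k$, and so is at least $0.9-0.72>0.1$ from every $e_s$. All terms involving $\varphi$ vanish near it. It is therefore the report under both families.

Give the server the same random seed on both families. By induction, it produces the same centers in every round. Finally,
$$\tfrac12\big(\|c_s^t-e_s-\zeta e_0\|^2+\|c_s^t-e_s+\zeta e_0\|^2\big)\ge\zeta^2=\frac{\zeta^2}2\Delta^2 .$$
Taking expectations proves the claim with $c_0=\zeta^2/2$. $\blacksquare$
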